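# Epistemic Inference in Binary Credal Polytrees Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal network describes a set of joint distributions by means of a graph and local sets of probabilities. The cost of querying it depends on whether the graph is read as asserting strong independence or epistemic irrelevance. Under the second reading, Mauá, de Campos, Benavoli and Antonucci proved that inference is NP-hard in polytrees with ternary variables. We show that it is EXP-complete already in polytrees with binary variables, at most two parents per node, strictly positive probabilities and no evidence. Under strong independence the same networks are solved in polynomial time. We also show that, in polytrees with a bounded number of values per variable, approximating a lower posterior probability within any fixed error below 1/2 is EXP-hard.

## 1 INTRODUCTION

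A Bayesian network attaches one conditional distribution to each variable and each configuration of its parents. When the available knowledge does not single out these distributions, they can be replaced by convex sets, which gives a *credal network* (Cozman, 2000). Inference then means finding the tightest bounds on a probability or an expectation.

These bounds depend on the meaning of the graph. Under *strong independence*, the model is the convex hull of a family of Bayesian networks. Under *epistemic irrelevance*, the distribution of a variable may vary with all its non-descendants, provided that it stays in the local set selected by its parents.

Each reading has a well-known tractable case. Binary polytrees are solved in polynomial time under strong independence by the 2U algorithm (Fagiuoli and Zaffalon, 1998). Trees are solved in polynomial time under epistemic irrelevance (de Cooman et al., 2010).

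Mauá et al. (2013, Theorems 3 and 4) showed that epistemic inference is NP-hard in ternary polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general. Their journal version removes the need for zero probabilities (Mauá et al., 2014). We know of no stronger published lower bound, while the general algorithm is a linear program of exponential size (Cozman, 2000; De Bock, 2017). The 2013 paper leaves open the complexity of binary polytrees. It also leaves open whether the fully polynomial approximation scheme (FPTAS) for strong networks of bounded treewidth and cardinality (Mauá et al., 2012) has an epistemic counterpart.

This paper settles both questions. Theorem 1 shows that binary polytrees are EXP-complete, and so are as hard as arbitrary networks. Theorem 2 excludes approximation in polytrees of bounded cardinality. Since $\mathrm P\ne\mathrm{EXP}$, neither conclusion rests on a conjecture. Table 1 shows the new results in bold.

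Table 1: Complexity of Inference

| MODEL | STRONG | EPISTEMIC (2013) | EPISTEMIC (NOW) |
|---|---|---|---|
| Tree | NP-hard | P | P |
| Binary polytree | P | open | **EXP-complete** |
| Ternary polytree | NP-hard | NP-hard | **EXP-complete** |
| Any graph | $\mathrm{NP}^{\mathrm{PP}}$-hard | $\mathrm{NP}^{\mathrm{PP}}$-hard | **EXP-complete** |
| Polytree, bounded cardinality, approximate | FPTAS | open | **EXP-hard** |

The reductions of Mauá et al. (2013) use networks on which the two readings agree. Because of 2U, that method cannot give our theorem. We instead use irrelevance to imitate provers who may correlate their answers but cannot signal to each other. Such *no-signalling* proof systems capture EXP, either with two provers and a doubly exponentially small gap (Ito et al., 2012), or with polynomially many provers and a large gap (Kalai et al., 2014). The main task here is to referee such a proof in a polytree whose arcs each carry a single bit.

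## 2 CREDAL NETWORKS

Consider an acyclic directed graph with a finite-valued variable $X_v$ at each node $v$. Let $\mathrm{pa}(v)$ be the parents of $v$, and let $\mathrm{nd}(v)$ be the nodes other than $v$ and its descendants. The graph is a *polytree* if it has no undirected cycle.

A credal network gives, for each $v$ and $x_{\mathrm{pa}(v)}$, a polytope $Q(X_v|x_{\mathrm{pa}(v)})$ of probability mass functions (pmfs), listed by its rational vertices. A node is *precise* if all its polytopes are singletons. The *epistemic extension* $\mathcal C$ is the set of all joint pmfs $p$ such that, for every $v$,

$$p(X_v\mid x_{\mathrm{nd}(v)})\in Q(X_v|x_{\mathrm{pa}(v)})\quad\text{whenever }p(x_{\mathrm{nd}(v)})>0. \tag{1}$$

Let $f$ be a rational-valued function of a query variable $X_q$, and let $e$ be evidence (possibly empty) with $\min_{p\in\mathcal C}p(e)>0$. The *generalized Bayes rule* (GBR) returns

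$$\mu=\min_{p\in\mathcal C}\mathbb E_p[f(X_q)\mid e].$$

*Deciding the GBR* means deciding whether $\mu\le r$ for a given rational $r$. We write $[\cdot]$ for the indicator of a condition.

This problem belongs to EXP, the class of problems solvable in time $2^{\mathrm{poly}}$. Indeed, (1) says that each vector $p(X_v,x_{\mathrm{nd}(v)})$ is a nonnegative combination of the listed vertices. Moreover, $\mu\le r$ holds exactly when some $p\in\mathcal C$ has $\mathbb E_p[(f-r)[e]]\le0$. Together these form a linear program of size $2^{\mathrm{poly}}$.

Members of $\mathcal C$ can be *assembled* as follows. Take a pmf $p_0$ of the roots under which each root, given the others, has its distribution in its local set. For each other node, take a conditional pmf that lies in the appropriate local set and depends only on the node's ancestors. The product of all these factors satisfies (1). To see this, sum out the descendants of $v$. The only remaining factor involving $x_v$ is that of $v$, or $p_0$ if $v$ is a root.

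A *sign* is a variable with values $\pm1$, and the sign $x$ represents the bit $(1+x)/2$. A local set for a sign is an interval for its mean. We write $\langle u\rangle=\sum_l2^{l-1}u_l$.

Call $U$ *$\lambda$-uniform given $Z$* if all its conditional probabilities given $Z$ are within a factor $\lambda$ of the uniform probability. Suppose that $U$ consists of at most $N$ signs, each with mean in $[-\varepsilon,\varepsilon]$ given the other signs and $Z$. Flipping one sign changes a probability by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. Hence $U$ is $\lambda$-uniform given $Z$ for

$$\lambda=\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^N. \tag{2}$$

**Example 1.** *Let the roots be $N$ signs $(Y,U)$, each with interval $[-\varepsilon,\varepsilon]$, and let $g$ be any real function of $U$. Put*

$$p_0(y,u)=2^{-N}\bigl(1+\varepsilon y\operatorname{sgn}g(u)\bigr). \tag{3}$$

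*Any two values of $p_0$ have ratio at most $(1+\varepsilon)/(1-\varepsilon)$, so $p_0$ satisfies the root constraints. It gives $Yg(U)$ the expectation $\varepsilon\,\mathbb E|g(U)|$, with $U$ uniform. An almost fair root can thus be used to take an absolute value.*

## 3 COMPLEXITY RESULTS

We first prepare an EXP-hard problem that tolerates small errors. We then reduce it to exact inference in binary polytrees, and finally to approximate inference.

### 3.1 ADDITIVE SYSTEMS

An *additive system of order $n$* is a set $R$ of triples of $n$-bit strings. An *$\eta$-solution* is a map $\xi:\{0,1\}^n\to[0,1]$ such that

$$\xi(0^n)\ge1-\eta,\qquad|\xi(i_1)-\xi(i_2)-\xi(i_3)|\le\eta\quad\text{for all }(i_1,i_2,i_3)\in R.$$

A *Boolean solution* is a $0$-solution with values in $\{0,1\}$.

The next lemma is a variant of the result of Kalai et al. (2014), and we claim no novelty for its statement. We give a direct proof. It uses their idea of protecting each step of a computation by a polynomial encoding, together with the partial assignments of Sherali and Adams (1990).

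**Lemma 1.** *Let $L\in\mathrm{EXP}$. From an input $y$ one can compute in polynomial time a Boolean circuit recognizing an additive system $R$, of some order $n$, with the following properties. If $y\in L$, then $R$ has a Boolean solution. If $y\notin L$, then $R$ has no $2^{-n}$-solution.*

*Proof.* Fix a deterministic one-tape machine for $L$. Choose a polynomially bounded $s\ge5$ and put $T=2^s$. We may assume that the machine uses only positions $0,\dots,T-1$, and that within $T$ steps it comes to rest at position $0$ in an accepting or rejecting state. Put $H=2^{4s}$ and $\theta=1/H$.

*Cells.* A cell is a triple $(t,\rho,z)$ with $0\le t\le T$, $\rho\in\{1,\dots,H\}^l$ and $z\in\{0,1\}^{s-l}$, for some $0\le l\le s$. We write $(t,z)$ when $l=0$. Each cell has a *rule* that determines its value $c$ from at most three *input* cells.

The value $c(t,z)$ is a nonnegative integer coding the symbol at position $z$ at time $t$, together with the state if the head is there. For $t=0$ the rule is a constant computed from $y$. For $t>0$ it is the usual function of three adjacent positions, modulo $T$, at time $t-1$. On invalid arguments it returns zero. The remaining cells have the rule

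$$c(t,\rho r,z)=c(t,\rho,0z)+r\,c(t,\rho,1z). \tag{4}$$

The rules define a *true value* for every cell, and these values fit in $d=\mathrm{poly}(s)$ binary digits. The output cell is $o=(T,0^s)$.

*The system.* A *term* assigns values to at most $5d$ digits of cells. Encode terms uniquely by strings of a polynomial length $n\ge5d+4s$, with $0^n$ coding the empty term. Let $R$ contain:

(a) the triple $(\tau,\tau_0,\tau_1)$, whenever $\tau_0,\tau_1$ are the two terms that extend $\tau$ to one further digit;

(b) the triple $(\tau,\tau,\tau)$, whenever $\tau$ assigns exactly a cell and its inputs and breaks the rule of that cell, or assigns exactly $o$ and gives it a non-accepting value.

Membership in $R$ is decidable in polynomial time, which yields the circuit. If $y\in L$, the indicator of the terms that agree with the true values is a Boolean solution.

*Approximate probabilities.* Now let $y\notin L$, and suppose that $\xi$ is a $2^{-n}$-solution. An *event* $E$ is a set of joint values of at most five specified cells. Let $P(E)$ be the sum of $\xi$ over the corresponding terms.

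Viewing $E$ as an event on a larger set of at most five cells changes $P(E)$ by at most $\theta$. This is because the expansion uses fewer than $2^{5d}$ equations of type (a), each with error at most $2^{-n}$. Expanding the empty term shows likewise that a sure event has $|P-1|\le\theta$. By (b), the event that a given rule is broken has $P\le\theta$. Finally, since $\xi\ge0$, events that involve at most five cells altogether satisfy

$$E_0\subseteq E_1\cup\dots\cup E_k\ \Longrightarrow\ P(E_0)\le\sum_{l=1}^kP(E_l)+(k+1)\theta. \tag{5}$$

Call a cell *right* if it has its true value, and *wrong* otherwise. Define $\Delta(u,v)=P(u\text{ wrong},\,v\text{ right})$ and $\Delta(u,\bot)=P(u\text{ wrong})$. A wrong cell has a wrong input or a broken rule. So (5) gives, for $v$ a cell or $\bot$,

$$\Delta(u,v)\le\Delta(u,u')+\Delta(u',v)+3\theta, \tag{6}$$

$$\Delta(u,v)\le\sum_{u'\text{ input of }u}\Delta(u',v)+6\theta. \tag{7}$$

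*One time step.* Draw $\rho$ uniformly from $\{1,\dots,H\}^s$, and let $h_t=(t,\rho,\emptyset)$. Fix $z$ and put $u_l=(t,\rho_1\cdots\rho_l,z_{l+1}\cdots z_s)$, so that $u_0=(t,z)$ and $u_s=h_t$.

Fix $\rho_1,\dots,\rho_{l-1}$. The two inputs of $u_l$ are then fixed, and one of them is $u_{l-1}$. Let $a,b$ be their deviations from their true values, in the order of (4). Let $E_r$ be the event that $(a,b)\ne(0,0)$ and $a+rb=0$. The events $E_1,\dots,E_H$ are disjoint and involve the same two cells. The average of $P(E_r)$ is therefore at most $(1+\theta)/H\le2\theta$.

If $u_{l-1}$ is wrong and $u_l$ is right, then $E_{\rho_l}$ holds or the rule of $u_l$ is broken. Thus $\mathbb E_\rho\Delta(u_{l-1},u_l)\le6\theta$ by (5), and (6) yields

$$\mathbb E_\rho\Delta((t,z),h_t)\le9s\theta. \tag{8}$$

Next, apply (7) repeatedly, from $h_{t+1}$ down to the cells $(t,z)$. This takes fewer than $2T$ applications and reaches each $(t,z)$ three times. Hence

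$$\mathbb E_\rho\Delta(h_{t+1},h_t)\le27sT\theta+12T\theta\le39sT\theta.$$

In the same way, $\Delta(h_0,\bot)\le12T\theta$.

*All time steps.* Apply (6) along $o,h_T,\dots,h_0,\bot$ and average over $\rho$. Using (8) for the first link,

$$\Delta(o,\bot)\le\bigl(9s+39sT^2+12T+3(T+1)\bigr)\theta\le50s\,4^{-s}<\tfrac12.$$

But the true value of $o$ is not accepting, so (b) gives $\Delta(o,\bot)\ge1-2\theta>1/2$. This is a contradiction. □

We test a system by asking for its values at three indices. Indices $i=(i_1,i_2,i_3)$ and answers $b\in\{0,1\}^3$ *pass* if the following conditions hold, and *fail* otherwise:

1. if $i_1=i_2=i_3$, then $b_1=b_2=b_3$;
2. if $i_1=0^n$, then $b_1=1$;
3. if $i\in R$, then $b_1=b_2+b_3$.

The answers $b_j=\xi(i_j)$ of a Boolean solution always pass. Put

$$\zeta=2^{-n-4},\qquad\varphi=2^{-4n-5}.$$

**Lemma 2.** *Suppose that $R$ has no $2^{-n}$-solution and that $1\le\lambda^2\le1+\zeta$. Let $\pi$ be a joint pmf of indices $I$ and answers $B$ under which $I$ is $\lambda$-uniform. Assume also that, for each $j$, the pair $I_{-j}$ of the other two indices is $\lambda$-uniform given $(I_j,B_j)$. Then $\pi(\mathrm{fail})\ge\varphi$.*

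*Proof.* Suppose not. Every $i$ has probability at least $2^{-3n-1}$, so $\pi(\mathrm{fail}\mid i)\le\zeta$.

Put $m_j(i_j)=\pi(B_j=1\mid i_j)$. When this number is positive, Bayes' rule gives

$$\pi(B_j=1\mid i)=m_j(i_j)\,\frac{\pi(i_{-j}\mid i_j,B_j=1)}{\pi(i_{-j}\mid i_j)},$$

and the fraction lies in $[\lambda^{-2},\lambda^2]$. When it is zero, so is $\pi(B_j=1\mid i)$. In both cases $|\pi(B_j=1\mid i)-m_j(i_j)|\le\zeta$.

Condition 1 now implies $|m_j-m_1|\le3\zeta$ everywhere. Condition 2 implies $m_1(0^n)\ge1-2\zeta$. For $i\in R$, condition 3 implies $|m_1(i_1)-m_2(i_2)-m_3(i_3)|\le5\zeta$. So $m_1$ is an $11\zeta$-solution, which is impossible because $11\zeta<2^{-n}$. □

### 3.2 BINARY POLYTREES

A binary polytree can represent a weighted sum by the mean of a node, and Example 1 supplies an absolute value. The next lemma shows that these two operations express any circuit, up to a known quadratic term.

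The proof uses reversible computation (Bennett, 1973) and the customary packing of several equations into one subset sum. It detects zero by a second difference of the absolute value, as Gopalan et al. (2015) do for the Khintchine constant. Reversibility is what makes the quadratic term computable.

**Lemma 3.** *Given a circuit for $F:\{0,\dots,2^b-1\}\to\{0,1\}$, one can compute in polynomial time an integer affine form $\gamma$ in a vector $W$ of bits, a rational $\alpha>0$, and a rational quadratic polynomial $\beta$ such that, for uniform $W$,*

$$\mathbb E\,|2t-\gamma(W)|=\alpha F(t)+\beta(t)\qquad\text{for }t=0,\dots,2^b-1.$$

*Proof.* Write the circuit with NAND gates, and let each gate add its result modulo 2 to a fresh wire. This gives a sequence of invertible steps on wires $1,\dots,m$, with $m\ge\max(b,3)$, each acting on three wires. Started on the $m$ binary digits of $t<2^b$, the sequence leaves $F(t)$ on wire $m$.

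Let $g_2,\dots,g_K$ be the steps of the inverse computation. Add a spare wire $0$, and let $g_1$ be the identity on wires $0,1,m$. Write $S_k$ for the three wires of $g_k$.

The vector $W$ consists of bits $x^0=(x^0_0,\dots,x^0_m)$ and, for each $k$, eight bits $\omega_{k,u}$ indexed by $u\in\{0,1\}^{S_k}$. Define vectors $x^k$ of linear forms as follows: $x^k$ equals $x^{k-1}$ outside $S_k$, and equals $\sum_u\omega_{k,u}\,g_k(u)$ on $S_k$. With $\Lambda=2^{m+8}$, put

$$c_k=\sum_u(8+\langle u\rangle)\,\omega_{k,u}-8-\langle x^{k-1}_{S_k}\rangle,\qquad\ell=\sum_u(2u_0-1)\,u_m\,\omega_{1,u},$$

$$\gamma=\sum_{k=1}^K\Lambda^{K+1-k}c_k+2\nu+\ell,\qquad\text{where }\nu=\langle x^K_1,\dots,x^K_m\rangle.$$

All coordinates of all $x^k$ lie in $[0,8]$. Hence $|c_k|\le92$ and $|2\nu+\ell-2t|<\Lambda/16$. If some $c_k$ is nonzero, the first such $c_k$ therefore determines the sign of $\gamma-2t$.

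Let $\mathcal E_k$ be the event $c_1=\dots=c_k=0$, with $\mathcal E_0$ the sure event. If $x^{k-1}$ is Boolean, exactly one choice of $\omega_k$ makes $c_k$ vanish, namely the indicator of $u=x^{k-1}_{S_k}$. This is because any two of the weights $8,\dots,15$ sum to more than 15.

By induction, on $\mathcal E_k$ the vector $x^k$ is the result of applying $g_1,\dots,g_k$ to $x^0$, and $\Pr(\mathcal E_k\mid x^0)=2^{-8k}$. The steps are invertible. So, given $\mathcal E_k$, the coordinates of $x^k,\omega_{k+1},\dots,\omega_K$ are independent uniform bits.

We now split the expectation according to the first nonzero $c_k$.

*The event $\mathcal E_K$.* Here $\nu$ is uniform on $\{0,\dots,2^m-1\}$ and $\ell=(2x^0_0-1)x^0_m$. The bit $x^0_0$ is uniform and independent of $(\nu,x^0_m)$. Average $|2t-2\nu-\ell|$ over $x^0_0$. The result is $2|t-\nu|$ if $\nu\ne t$, and $x^0_m=F(t)$ if $\nu=t$. With $\alpha=2^{-8K-m}$, this event contributes

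$$\alpha\bigl(F(t)+t(t+1)+(2^m-1-t)(2^m-t)\bigr).$$

*The event $\mathcal E_{k-1}\setminus\mathcal E_k$.* With $\operatorname{sgn}0=0$, it contributes

$$2^{-8(k-1)}\,\mathbb E\bigl[\operatorname{sgn}(c_k)(\gamma-2t)\bigm|\mathcal E_{k-1}\bigr],$$

which is affine in $t$. It remains to compute its coefficients.

Given $\mathcal E_{k-1}$, the quantity $\gamma-\ell$ is an explicit affine form in the independent uniform bits $x^{k-1},\omega_k,\dots,\omega_K$, and $c_k$ depends on eleven of them. Each term of this form can thus be handled by averaging over at most twelve bits. The same holds for $\ell$ when $k=1$. When $k>1$, the term $\ell$ contributes zero, because given $\mathcal E_{k-1}$ the bit $x^0_0$ is uniform and independent of $(x^0_m,c_k)$.

Adding the $K+1$ contributions proves the lemma. □

The network below cancels the effect of the answers on the quadratic term by multiplying them by random factors of mean zero.

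**Theorem 1.** *Deciding the GBR under epistemic irrelevance is EXP-complete under polynomial-time many-one reductions. This holds even for lower probabilities without evidence, in polytrees where*

- *all variables are binary,*
- *every node has at most two parents and at most one child, and*
- *all local probabilities are strictly positive.*

*Approximating such a probability within $2^{-k}$, with $k$ given in unary, is also EXP-hard.*

*Proof.* Membership was shown in Section 2. For hardness, take $L\in\mathrm{EXP}$, an input $y$, and the system $R$ of Lemma 1.

*Step 1: coding the test.* Represent answer $b_j$ by the sign $a_j=2b_j-1$. Put

$$D(i_j)=2^n+\langle i_j\rangle,\qquad V=2^{n+4},\qquad t_0=\tfrac V2(1+V+V^2).$$

For $M\in\{-1,3\}^3$, define

$$t(i,a,M)=t_0+\sum_{j=1}^3V^{j-1}M_ja_jD(i_j).$$

This integer lies in $[0,V^3)$, and its base-$V$ digits are $V/2+M_ja_jD(i_j)$. The number $|M_j|D(i_j)$ lies in $[2^n,2\cdot2^n)$ if $M_j=-1$, and in $[3\cdot2^n,6\cdot2^n)$ if $M_j=3$. So $M$, $i$ and $a$ can be recovered from $t$ in polynomial time.

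Let $F(t)=1$ exactly when $t$ codes indices and answers that pass. Apply Lemma 3 to obtain $\gamma$, $\alpha$ and $\beta$, and let $\beta_2$ be the leading coefficient of $\beta$.

Generate $M_j$ from two signs as $M_j=S_j+S_j'+S_jS_j'$. For independent uniform signs, the $M_j$ are independent with mean 0 and variance 3. Averaging over uniform $S,S',W$ therefore gives

$$\mathbb E\,|2t(i,a,M)-\gamma(W)|=\alpha\,[(i,a)\text{ passes}]+\bar\beta(i), \tag{9}$$

where

$$\bar\beta(i)=\beta(t_0)+3\beta_2\sum_jV^{2j-2}D(i_j)^2.$$

The function $\bar\beta$ does not involve $a$, and (9) shows that $\alpha+\bar\beta\ge0$. Let $\kappa$ be the average of $\alpha+\bar\beta(i)$ over uniform $i$. It is computable in polynomial time by the formula for a sum of consecutive squares.

*Step 2: the network.* All variables are signs. The roots are $Y$, the signs $S_j,S_j'$, and signs representing the bits of $I_1,I_2,I_3$ and $W$. Let $N$ be their number. Each root has the interval $[-\varepsilon,\varepsilon]$, where $\varepsilon$ is a positive rational of polynomial length with

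$$12N\varepsilon\le\zeta,\qquad12N\varepsilon\kappa\le\alpha\varphi/4,\qquad2\varepsilon V^3\le\alpha\varphi/4. \tag{10}$$

The number $\lambda$ of (2) then satisfies $\lambda^2\le e^{6N\varepsilon}\le1+12N\varepsilon$.

We need a *chain for an affine form* $w_0+\sum_{l=1}^kw_lZ_l$ with $\sum_{l=0}^k|w_l|<1$. Put

$$\sigma=\frac1k\Bigl(1-\sum_{l=0}^k|w_l|\Bigr),\qquad s_l=|w_0|+\dots+|w_l|+l\sigma,$$

so that $s_k=1$. The chain consists of precise nodes $C_1,\dots,C_k$. Node $C_1$ has parent $Z_1$ and mean $(w_0+w_1Z_1)/s_1$. For $l>1$, node $C_l$ has parents $C_{l-1},Z_l$ and mean $(s_{l-1}C_{l-1}+w_lZ_l)/s_l$. All these means lie strictly between $-1$ and $1$. Substituting them into one another turns $C_k$ into the given form.

Table 2 lists the non-root nodes, for $j=1,2,3$. The rational $c>0$ is chosen so that the coefficients of the form for $Z$, written in signs, have absolute sum below one. The network is built in polynomial time and has the three properties in the statement.

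Table 2: Non-Root Nodes in the Proof of Theorem 1

| NODE | INPUTS | CONDITIONAL MEAN |
|---|---|---|
| $G_j$ | signs of $I_j$ | last node of a chain for $\langle I_j\rangle/2^n$ |
| $A_j$ | $G_j$ | in $[-1+\varepsilon,1-\varepsilon]$ if $G_j=1$, and $0$ if $G_j=-1$ |
| $T_j$ | $S_j,S_j'$ | $M_j/4$ |
| $U_j$ | $T_j,A_j$ | $T_jA_j/2$ |
| $Z$ | $U_1,U_2,U_3$, signs of $W$ | last node of a chain for $c\bigl(2t_0+2^{n+5}\sum_jV^{j-1}U_j-\gamma(W)\bigr)$ |
| $X_q$ | $Y,Z$ | $YZ/2$ |

Let $p\in\mathcal C$. By (1), a precise $X_v$ may be replaced by its conditional mean in $\mathbb E_p[gX_v]$ whenever $g$ depends only on $\mathrm{nd}(v)$. Every node has at most one child, and every mean is affine in each parent. The replacement can therefore be repeated on precise parents, until roots or nodes $A_j$ are reached. Starting from $X_q$, we get

$$\mathbb E_p[X_q]=\frac c2\,\mathbb E_p\Bigl[Y\Bigl(2t_0+2^{n+2}\sum_jV^{j-1}M_jA_j-\gamma(W)\Bigr)\Bigr]. \tag{11}$$

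Define $J_j=2^{n+1}[G_j=1]/D(I_j)$. Starting from $G_j$, and using $[G_j=1]=(1+G_j)/2$, we get

$$\mathbb E_p[gJ_j]=\mathbb E_p[g] \tag{12}$$

for every function $g$ of the roots and of the $G_k,A_k$ with $k\ne j$.

*Step 3: the case $y\in L$.* Let $\xi$ be a Boolean solution. Put $a_j^*=2\xi(I_j)-1$ and $t^*=t(I,a^*,M)$.

Give the roots the pmf (3) with $g=2t^*-\gamma(W)$. When $G_j=1$, give $A_j$ the mean $(1-\varepsilon)a_j^*$, which depends only on its ancestors. These choices assemble into some $p\in\mathcal C$.

Given the roots, $A_j$ has mean $(1-\varepsilon)a_j^*D(I_j)/2^{n+1}$. So (11) becomes

$$\mathbb E_p[X_q]=\frac c2\,\mathbb E_p\bigl[Y\bigl(g-2\varepsilon(t^*-t_0)\bigr)\bigr]\ge\frac{c\varepsilon}2\bigl(\mathbb E|g|-2\varepsilon V^3\bigr),$$

where the last expectation is over uniform roots. The answers $a^*$ always pass, so $\mathbb E|g|=\kappa$ by (9). With (10),

$$\max_{p\in\mathcal C}\mathbb E_p[X_q]\ge\frac{c\varepsilon}2\Bigl(\kappa-\frac{\alpha\varphi}4\Bigr). \tag{13}$$

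*Step 4: the case $y\notin L$.* Take any $p\in\mathcal C$ and put $\pi=p\,J_1J_2J_3$. By (12), $\pi$ is a pmf.

When $G_j=-1$, the node $A_j$ has mean zero given its non-descendants, which include all roots. This fact, followed by (12) for the other two indices, gives

$$2^{n+1}\mathbb E_p[YM_jA_j]=\mathbb E_p[YM_jA_jD(I_j)J_j]=\mathbb E_\pi[YM_jA_jD(I_j)].$$

Thus (11) reads

$$\mathbb E_p[X_q]=\frac c2\,\mathbb E_\pi\bigl[Y\bigl(2t(I,A,M)-\gamma(W)\bigr)\bigr]. \tag{14}$$

We claim that, under $\pi$:

(i) a root that belongs to no index has mean in $[-\varepsilon,\varepsilon]$ given the other roots and $A_1,A_2,A_3$;

(ii) a root that belongs to $I_k$ has mean in $[-\varepsilon,\varepsilon]$ given the other roots and the $A_j$ with $j\ne k$.

Let $X$ be the root, and let $g\ge0$ be a function of the conditioning variables. We must show that $|\mathbb E_\pi[gX]|\le\varepsilon\,\mathbb E_\pi[g]$. In case (i), $gJ_1J_2J_3$ is a nonnegative function of non-descendants of $X$, so this follows from (1). In case (ii), first use (12) to drop $J_k$ from both sides. The remaining weight $g\prod_{j\ne k}J_j$ depends only on non-descendants of $X$, and (1) applies again.

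By (ii) and (2), the indices $I$ and the answers $B_j=(1+A_j)/2$ satisfy the hypotheses of Lemma 2. Hence $\pi(\mathrm{fail})\ge\varphi$. By (i) and (2), the vector $(S,S',W)$ is $\lambda$-uniform given $(I,A)$.

Now bound (14), using in turn (i) for $Y$, identity (9), and the $\lambda$-uniformity of $I$ together with $\alpha+\bar\beta\ge0$:

$$\begin{aligned}
\frac2{c\varepsilon}\,\mathbb E_p[X_q]&\le\mathbb E_\pi\,|2t(I,A,M)-\gamma(W)|\\
&\le\lambda\bigl(\mathbb E_\pi[\alpha+\bar\beta(I)]-\alpha\,\pi(\mathrm{fail})\bigr)\\
&\le\lambda^2\kappa-\alpha\varphi.
\end{aligned}$$

By (10), it follows that

$$\max_{p\in\mathcal C}\mathbb E_p[X_q]\le\frac{c\varepsilon}2\Bigl(\kappa-\frac{3\alpha\varphi}4\Bigr). \tag{15}$$

*Step 5: the threshold.* The lower probability of $X_q=-1$ is $\mu=(1-\max_p\mathbb E_p[X_q])/2$. Put

$$r=\frac12-\frac{c\varepsilon}4\Bigl(\kappa-\frac{\alpha\varphi}2\Bigr),\qquad\delta=\frac{c\varepsilon\alpha\varphi}{16}.$$

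By (13) and (15), $\mu\le r-\delta$ if $y\in L$, and $\mu\ge r+\delta$ otherwise. Both $r$ and $\delta>0$ are computed in polynomial time, which proves both hardness claims. □

**Corollary 1.** *Deciding the GBR under epistemic irrelevance is EXP-complete for binary polytrees, for ternary polytrees, and for arbitrary networks. None of these problems is in P, and none is in $\mathrm{NP}^{\mathrm{PP}}$ unless $\mathrm{PSPACE}=\mathrm{EXP}$.*

This follows from Theorem 1, the time hierarchy theorem, and $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{PSPACE}$. Here "ternary" means at most three values per variable.

### 3.3 APPROXIMATE INFERENCE

The gap in Theorem 1 is exponentially small. With more values per variable and one observation, it can be made almost one. For this we need a simpler membership test for $R$.

A *scanner* is a deterministic automaton whose transition table may depend on the position in the input. It reads the first bits of $i_1,i_2,i_3$, then their second bits, and so on.

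**Lemma 4.** *Lemma 1 holds with the circuit replaced by a scanner whose number of states is an absolute constant.*

*Proof.* Take $R$ and $n$ from Lemma 1. Fix a deterministic one-tape machine that evaluates circuits. Its tape has a work track and four read-only tracks, which hold the circuit for $R$ and strings $i_1,i_2,i_3$. It decides whether $(i_1,i_2,i_3)\in R$ within $k$ steps and $k$ positions, for a polynomially bounded $k\ge n$. Halting configurations have no successor.

The new unknowns are the old ones, an unknown $\circ$, and the pairs $(j,C)$. Here $j\in\{1,2,3\}$, and $C$ is a configuration on $k$ positions with the given circuit and any three $n$-bit strings on its read-only tracks.

Encode an unknown by a constant-length tag followed by $k$ constant-length blocks, one per position. An old unknown has its $l$-th bit in block $l$ and zeros everywhere else. Pad the codes with zeros to a length $n'\ge n+\log_2(6k+7)$. The new triples are:

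- $(\circ,\circ,\circ)$;
- $(i_j,(j,C),\circ)$, where $C$ is the initial configuration for $(i_1,i_2,i_3)$;
- $((j,C),(j,C'),\circ)$, where $C'$ is the successor of $C$;
- $((1,C),(2,C),(3,C))$, where $C$ is accepting.

To recognize these triples, it suffices to check tags and padding, to check that each configuration has one head, and to compare blocks at equal or adjacent positions with each other and with the fixed circuit description. A scanner does this with constant memory.

A Boolean solution $\xi$ of $R$ extends as follows. Give $(j,C)$ the value $\xi(i_j)$ if the run from $C$ ends in the same halting configuration as the run from the initial configuration with the same read-only tracks. Give all other new unknowns, and all unused codes, the value zero. The first three kinds of equation clearly hold. An accepting $C$ either ends the run on a triple of $R$ or carries three zeros, so the last kind holds too.

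Conversely, an $\eta$-solution of the new system gives $\circ$ a value of at most $\eta$. Each triple of the second or third kind then forces its first two values to be within $2\eta$. Following the accepting run on a triple of $R$ shows that its equation holds within $(6(k+1)+1)\eta$. A $2^{-n'}$-solution would thus restrict to a $2^{-n}$-solution of $R$. □

The next proof splits each answer into random bits of prescribed parity. This is the device behind the nonlocal boxes of Popescu and Rohrlich (1994); see also van Dam (2013).

**Theorem 2.** *There is a constant $k_0$ such that the following holds for every rational $\delta\in(0,1)$. Under epistemic irrelevance, it is EXP-hard to distinguish a lower posterior probability equal to $0$ from one that is at least $1-\delta$. This holds in polytrees with at most $k_0$ values per variable, at most two parents per node, precise non-root nodes, and one observed variable.*

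*Proof.* Take $R$, of order $n$, from Lemma 4. For $j\le3$ and $l\le n$, create a root whose value is a pair of bits $(I_{j,l},S_{j,l})$. Its local set consists of all pmfs under which $I_{j,l}$ is uniform. Put

$$I_j=(I_{j,1},\dots,I_{j,n}),\qquad B_j=S_{j,1}\oplus\dots\oplus S_{j,n}.$$

Feed the roots, in scanning order, into a chain of deterministic nodes. Each node stores the state of the scanner, the three running parities, the last index bit read, and two flags for conditions 1 and 2 of the test. This takes a constant number of values.

The last node has a deterministic child $X_q=[(I,B)\text{ fails}]$. In turn, $X_q$ has a binary child $E$ with

$$p(E=1\mid X_q=1)=1,\qquad p(E=1\mid X_q=0)=\delta\varphi.$$

The evidence is $E=1$, whose probability is always at least $\delta\varphi$. The query is the lower posterior probability of $X_q=1$.

Suppose that $R$ has a Boolean solution $\xi$. Draw $I$ uniformly. Then, independently for each $j$, draw $S_{j,1},\dots,S_{j,n}$ uniformly subject to $B_j=\xi(I_j)$. Once $S_{j,l}$ is summed out, the other $S$-bits of group $j$ are uniform and independent of everything else. The $S$-bits of the other groups do not depend on $I_j$. So $I_{j,l}$ is uniform given the other roots, and this pmf assembles into a member of $\mathcal C$. It never fails, hence $\mu=0$.

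Suppose that $R$ has no $2^{-n}$-solution, and let $p\in\mathcal C$. By (1), every index bit is uniform given all the other roots. In particular, for $k\ne j$, each bit of $I_k$ is uniform given the other index bits and $B_j$. Lemma 2 applies with $\lambda=1$ and gives $p(X_q=1)\ge\varphi$. Therefore

$$p(X_q=1\mid E=1)\ge\frac{\varphi}{\varphi+\delta\varphi}\ge1-\delta.\qquad\square$$

Consequently, no polynomial-time algorithm approximates these probabilities within a fixed additive error below $1/2$, or within any multiplicative factor.

## 4 CONCLUSION

Inference under epistemic irrelevance is polynomial in trees, but it becomes EXP-complete once nodes may have two parents, even if the graph is singly connected and all variables are binary. On binary polytrees, the choice between strong independence and epistemic irrelevance thus separates a problem in P from one that provably is not. In polytrees of bounded cardinality, it separates a problem with an FPTAS from one with no nontrivial polynomial-time approximation.

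Theorem 1 relies on exponentially fine precision, and we have not optimized the constant in Theorem 2. Our results do not determine the complexity of approximating binary polytrees within a fixed additive error.

## References

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development* 17.

Cozman, F. G. (2000). Credal networks. *Artificial Intelligence* 120.

De Bock, J. (2017). Credal networks under epistemic irrelevance. arXiv:1701.08661.

de Cooman, G., Hermans, F., Antonucci, A., and Zaffalon, M. (2010). Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *International Journal of Approximate Reasoning* 51.

Fagiuoli, E., and Zaffalon, M. (1998). 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence* 106.

Gopalan, P., Nisan, N., and Roughgarden, T. (2015). Public projects, Boolean functions and the borders of Border's theorem. arXiv:1504.07687.

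Ito, T., Kobayashi, H., and Watrous, J. (2012). Quantum interactive proofs with weak error bounds. *ITCS*. arXiv:1012.4427.

Kalai, Y. T., Raz, R., and Rothblum, R. D. (2014). How to delegate computations: the power of no-signaling proofs. *STOC*.

Mauá, D. D., de Campos, C. P., and Zaffalon, M. (2012). Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning* 53.

Mauá, D. D., de Campos, C. P., Benavoli, A., and Antonucci, A. (2013). On the complexity of strong and epistemic credal networks. *UAI*. arXiv:1309.6845.

Mauá, D. D., de Campos, C. P., Benavoli, A., and Antonucci, A. (2014). Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research* 50, 603–637.

Popescu, S., and Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics* 24.

Sherali, H. D., and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3.

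van Dam, W. (2013). Implausible consequences of superstrong nonlocality. *Natural Computing* 12.
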